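\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\shuf}{\mathcal{A}_{\rm s}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Fractional Clones: Tight Privacy Amplification by Shuffling\\ for Fully Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps_0$-locally private protocol that is run on the randomly permuted data of $n$ users satisfies central $(\eps,\delta)$-differential privacy with $\eps\ll\eps_0$. The best general bounds on $\delta$ count the users who act as ``clones'' of the user under attack, and they assume that each user sends one message.

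In this work we determine the worst-case $\delta$ up to a factor independent of $n$, for every $0<\eps<\eps_0$, even when users may be queried repeatedly and in any order. It is $\Theta(n^{-\gamma}e^{-nI(\eps)})$ for an explicit function $I$ and an explicit $\gamma\in\{1,3/2\}$. The bound $\delta\le e^{-(n-1)I(\eps)}$ holds for all $n$, and at every such $\eps$ it improves on the bound conjectured by Feldman, McMillan and Talwar by a factor exponential in $n$. We also show that their pair of clone distributions dominates every fully interactive protocol. Both results follow from a reduction in which each user is a fractional clone.
\end{abstract}

\section{Introduction}

We study $n$ users who take part in a protocol with $\eps_0$-local differential privacy (LDP) after being assigned to its $n$ slots by a secret, uniformly random permutation. Anonymizing reports was proposed in \cite{Prochlo}, and \cite{EFM,CSUZZ} showed that it turns the local guarantee into a much stronger central one. The basic quantity is the smallest $\delta$ for which \emph{every} such protocol is $(\eps,\delta)$-DP. We denote it by $\delta_n(\eps)$.

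Feldman, McMillan and Talwar \cite{FMT21} treat protocols in which each user applies one adaptively chosen randomizer. They show that each user imitates each of the two possible behaviours of the target with probability $1/(2e^{\eps_0})$. This gives the optimal order of $\eps$, and so it determines $\ln(1/\delta)$ up to a constant factor. The main theorem of their second paper \cite[Theorem 3.1]{FMT23} raises the probability to $1/(e^{\eps_0}+1)$. An erratum restricts that theorem to a subclass of randomizers and conjectures it in general. The refinement in \cite{Wang} relies on the step affected by the erratum, as noted in \cite{SCW,TL}.

More is known for a single fixed randomizer. Su, Cheng and Wang \cite{SCW} prove that the privacy blanket of Balle et al.\ \cite{BBGN} is the best bound obtainable from any decomposition into a common part and a leftover. Takagi and Liew \cite{TL} find the asymptotics of the blanket bound, and of a corresponding lower bound, for $n^{-1/2}\ll\eps=O(\sqrt{\ln n/n})$. The two do not match in general. Shvets \cite{Shv} gives Gaussian asymptotics for fixed binary-input randomizers at $\eps=\Theta(n^{-1/2})$. He also studies Chernoff bounds and extremal randomizers for the datasets in which all other users hold one of the two differing values \cite{Shv,Shv2}.

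These methods have two limitations. First, they do not identify the rate at which $\delta_n(\eps)$ decays in $n$. For binary randomized response the blanket bound equals the bound conjectured in \cite{FMT23}, so no decomposition can give a better general bound, and we will see that this bound has the wrong rate. Second, they are developed for one message per user. A server that keeps pseudonyms can return to a user many times, and such \emph{fully interactive} protocols can need exponentially fewer users than sequential ones \cite{JMNR,JMR}.

\subsection{Our contribution}

Throughout, $\eps_0>0$, $r=e^{\eps_0}$, $\lambda=e^{\eps}$ and $n\ge2$. Define
\begin{equation}\label{eq:M}
\begin{gathered}
M_0(s)=\frac{re^{s(1-\lambda/r)}+e^{s(1-\lambda r)}}{r+1},\qquad
M_1(s)=\frac{e^{s(r-\lambda)}+re^{s(1/r-\lambda)}}{r+1},\\
M_2(s)=\frac{e^{s(r-\lambda)}+e^{s(1-\lambda r)}+re^{s(1-\lambda)/r}}{r+2},\qquad
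I(\eps)=-\ln\,\min_{s\ge0}\,\max_{j\in\{0,1,2\}}M_j(s).
\end{gathered}
\end{equation}
The first two functions come from binary randomized response and the third from ternary randomized response.

Our first contribution is a tight bound on $\delta_n(\eps)$ in the whole range $0<\eps<\eps_0$. For all $n$ and all fully interactive protocols we prove (Theorem~\ref{thm:closed})
\[
\delta_n(\eps)\le\frac{e^{\eps_0}-e^{\eps}}{e^{\eps_0}+1}\,e^{-(n-1)I(\eps)} .
\]
The exponent is optimal (Theorem~\ref{thm:uniform}), and it is strictly larger than the exponent of the conjectured bound (Corollary~\ref{cor:compare}). We also find the polynomial factor (Theorem~\ref{thm:order}). For fixed $\eps_0$ and $\eps$,
\[
\delta_n(\eps)=\begin{cases}\Theta(n^{-3/2}e^{-nI(\eps)})&\text{if exactly one $j$ attains the maximum in \eqref{eq:M} at the optimal $s$,}\\
\Theta(n^{-1}e^{-nI(\eps)})&\text{otherwise.}\end{cases}
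\]
In the first case randomized response is the worst protocol up to a constant factor in $\delta$. In the second case a server that switches adaptively between forms of randomized response is worse, by a factor $\Theta(\sqrt n)$, than the worst non-interactive protocol. The second case occurs on an interval of values of $\eps$ whenever $\eps_0>\ln2$. In both cases the lower bound uses a sequential protocol, so the result is also tight in the model of \cite{FMT23}. As a consequence we obtain the exact limit of the R\'enyi DP parameter at orders proportional to $n$ (Corollary~\ref{cor:rdp}).

Our second contribution is that full interaction costs nothing in the clone bound. The pair of distributions in \cite[Theorem 3.1]{FMT23} dominates every fully interactive $\eps_0$-LDP protocol, for every $n$ and every divergence satisfying the data processing inequality (Theorem~\ref{thm:clone}). The conjecture of \cite{FMT23} is the sequential case. Our closed form is designed to have the right exponent, and at moderate $n$ a numerical evaluation of this pair can be smaller. One may always use the better of the two bounds. We do not determine the exact value of $\delta_n(\eps)$.

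Both results come from one reduction (Theorem~\ref{thm:reduction}). It gives each user two weights in $[0,1]$, which measure how much her messages resemble the two behaviours of the target. A clone argument in effect rounds these weights to $0$ or $1$, and the rounding loses the exponent. We keep the weights, and exchange the target with a user chosen according to them.

Several ingredients are borrowed. An exchange with a \emph{uniformly} chosen user appears in \cite{EFM}, and our weighted choice resembles the selection step of multiple-try Metropolis sampling \cite{LLW}. We split the target into two components as in \cite{KOV15,FMT21}; see \cite{VW} for interactive mechanisms. The passage to extreme likelihood ratios follows \cite{KOV14,YB}. The variable $G$ below is a form of the privacy amplification random variable of \cite{BBGN}, and identity \eqref{eq:exact} is known for a single randomizer \cite{Girgis,SCW}. Separately concave potentials are the standard tool for the bi-martingales of \cite{AH}, and the $n^{-3/2}$ lower bound uses the change of measure of \cite{BR}.

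\section{Preliminaries}

We write $x_+=\max\{x,0\}$. For distributions on a finite set, the hockey-stick and R\'enyi divergences are
\[
D_\lambda(P\|Q)=\sum_z\bigl(P(z)-\lambda Q(z)\bigr)_+,\qquad
D^\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_zP(z)^\alpha Q(z)^{1-\alpha}.
\]
Two datasets are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $D_{e^\eps}(\mathcal A(X)\|\mathcal A(X'))\le\delta$ for all neighbors $X,X'$.

\begin{definition}[Local protocols]
A \emph{fully interactive protocol} on a domain $\cD$ is a finite rooted tree. Each internal node $\omega$ carries a slot $t(\omega)\in[n]$ and a randomized map $\cR_\omega$ from $\cD$ to the children of $\omega$. On input $y_{1:n}\in\cD^n$ the protocol starts at the root, moves from $\omega$ to $\cR_\omega(y_{t(\omega)})$, and outputs the leaf that it reaches. It is \emph{$\eps_0$-LDP} if this output is $(\eps_0,0)$-DP. It is \emph{sequential} if it queries slots $1,\dots,n$ once each, in order. It is \emph{non-interactive} if, in addition, the randomizer of each slot does not depend on earlier messages.
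\end{definition}

Coins of the server are maps that ignore their input. Private state of a user is covered by conditioning on her input and her earlier messages. An adaptive sequence of $\eps_0$-DP local randomizers is a sequential $\eps_0$-LDP protocol. As in the reduction of \cite{FMT23}, message sets are finite; no bound depends on their size or on the number of rounds.

Let $\ell_t^\omega(x)$ be the product, over the steps on the path to $\omega$ that query slot $t$, of the probability of that step on input $x$. The protocol reaches $\omega$ with probability $\prod_t\ell^\omega_t(y_t)$. Under $\eps_0$-LDP a node is reachable either on all inputs or on none, and we delete the unreachable nodes. Reaching a node is an event, so
\begin{equation}\label{eq:ldp}
0<\ell_t^\omega(x)\le r\,\ell_t^\omega(x')\qquad\text{for all }\omega,t,x,x'.
\end{equation}

The \emph{shuffled protocol} $\shuf$ draws one uniform permutation $\pi$, places user $i$ in slot $\pi(i)$, and runs the protocol. We write neighbors as $X_k=(x^k,x_2,\dots,x_n)$ for $k\in\{0,1\}$, and let $P_k$ be the law of $\shuf(X_k)$. Then $\delta_n(\eps)$ is the supremum of $D_\lambda(P_0\|P_1)$ over all domains, all fully interactive $\eps_0$-LDP protocols and all neighbors. The suprema over non-interactive and sequential protocols are $\delta_n^{\rm non}(\eps)\le\delta_n^{\rm seq}(\eps)\le\delta_n(\eps)$. All three vanish for $\eps\ge\eps_0$.

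We use two classical results.

\begin{lemma}[Blackwell \cite{Bla}]\label{lem:blackwell}
Let $(P_0,P_1)$ and $(Q_0,Q_1)$ be pairs of distributions on finite sets. If $D_\lambda(P_k\|P_{1-k})\le D_\lambda(Q_k\|Q_{1-k})$ for both $k$ and all $\lambda\ge1$, then some randomized map sends $Q_0$ to $P_0$ and $Q_1$ to $P_1$.
\end{lemma}

\begin{lemma}[Berry--Esseen]\label{lem:BE}
Let $S$ be a sum of independent random variables with values in $[-r^2,r^2]$, and let ${\rm Var}(S)>0$. The distribution function of $S$ is within $2r^2/\sqrt{{\rm Var}(S)}$ of that of the normal law with the same mean and variance.
\end{lemma}

In particular, $S$ lies in any given unit interval with probability $O(1/\sqrt{{\rm Var}(S)})$. Summing over intervals, for fixed $r$ and $\eta>0$ we have
\begin{equation}\label{eq:anti}
\E\,e^{-\eta|S|}=O\bigl(1/\sqrt{{\rm Var}(S)}\bigr).
\end{equation}

\section{Fractional Analysis of Privacy Amplification by Shuffling}\label{sec:reduction}

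In this section we reduce the analysis of a shuffled protocol to a question about martingales in a fixed hexagon. Let
\[
H=\{(A,B):\ A,\ B,\ A/B\in[1/r,r]\},\qquad \one=(1,1),\qquad p=\frac1{r+1}.
\]
A point of $H$ will record the likelihoods of a user's messages under $x^0$ and $x^1$, divided by their likelihood under her own input. Its \emph{clone weights} are
\[
a=\frac{rA-B}{r^2-1},\qquad b=\frac{rB-A}{r^2-1},\qquad\text{so that}\quad A=ra+b,\quad B=a+rb .
\]
On $H$ we have $a,b\in[0,1]$, and at $\one$ we have $a=b=p$.

\begin{definition}
A \emph{weight process} is a martingale with finitely many steps and outcomes, and with values in $H^{n-1}$. Its coordinates are indexed by $2,\dots,n$ and all start at $\one$. In each step only one coordinate, determined by the past, may change. We write $v_i=(A_i,B_i)$ for the final value of coordinate $i$, and $(a_i,b_i)$ for its clone weights.
\end{definition}

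Sums and products over users range over $\{2,\dots,n\}$. For $1\le\lambda<r$, put
\[
\beta=\frac{\lambda r-1}{r-\lambda}\ge1,\qquad w_i=\int_0^1\prod_{j\ne i}(1-ua_j)\,du,\qquad \Psi=\sum_ib_iw_i .
\]

\begin{theorem}[Fractional clones]\label{thm:reduction}
For every fully interactive $\eps_0$-LDP protocol and all neighbors $X_0,X_1$, there is a weight process such that, for all $1\le\lambda<r$,
\[
D_\lambda(P_0\|P_1)\le\frac{r-\lambda}{r+1}\;\E\,(1-\beta\Psi)_+ .
\]
If the protocol is non-interactive, then the law of $(v_2,\dots,v_n)$ is a mixture of product laws whose factors all have mean $\one$.
\end{theorem}

Rounding the weights gives the pair of \cite{FMT23}. Let $N_0$ and $N_1$ count the zeros and the ones in $n-1$ independent trials, each equal to $0,1,2$ with probabilities $p,p,1-2p$. Let $\Delta$ be an independent Bernoulli variable with mean $rp$. Define $Q_0$ and $Q_1$ as the laws of $(N_0+\Delta,N_1+1-\Delta)$ and $(N_0+1-\Delta,N_1+\Delta)$.

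\begin{theorem}\label{thm:clone}
For every fully interactive $\eps_0$-LDP protocol and all neighbors $X_0,X_1$, some randomized map sends $Q_0$ to $P_0$ and $Q_1$ to $P_1$. Hence $D(P_0\|P_1)\le D(Q_0\|Q_1)$ for every divergence $D$ satisfying the data processing inequality.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
For $k\in\{0,1\}$ let
\[
q_t^{k,\omega}=\frac{r\ell_t^\omega(x^k)-\ell_t^\omega(x^{1-k})}{r-1},\qquad
\mu_k(\pi,z)=\frac1{n!}\,q^{k,z}_{\pi(1)}\prod_i\ell^z_{\pi(i)}(x_i),
\]
where $z$ is a leaf. By \eqref{eq:ldp}, $\mu_k\ge0$. It is an affine combination of the joint laws of $(\pi,z)$ under $X_0$ and $X_1$. So it is a probability distribution, and $\pi$ is uniform under it. Let $\bar\mu_k$ be the marginal of $z$. Then $P_k=(r\bar\mu_k+\bar\mu_{1-k})/(r+1)$, and therefore
\begin{equation}\label{eq:split}
P_0-\lambda P_1=\frac{r-\lambda}{r+1}\,(\bar\mu_0-\beta\bar\mu_1).
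\end{equation}

\emph{The weight process.} Draw $(\pi,z)$ from $\mu_0$. Reveal $\pi$, and then reveal the path to $z$ one node at a time. At node $\omega$, let coordinate $i$ be
\[
\left(\frac{\ell^\omega_{\pi(i)}(x^0)}{\ell^\omega_{\pi(i)}(x_i)},\ \frac{\ell^\omega_{\pi(i)}(x^1)}{\ell^\omega_{\pi(i)}(x_i)}\right).
\]
It lies in $H$ by \eqref{eq:ldp} and equals $\one$ at the root. Given $\pi$, the probability of reaching $\omega$ is $q^{0,\omega}_{\pi(1)}\prod_i\ell^\omega_{\pi(i)}(x_i)$, by linearity. If $t(\omega)=\pi(1)$, no coordinate changes in the next step. If $t(\omega)=\pi(i)$ with $i\ge2$, the next node $\omega'$ has law $\cR_\omega(x_i)$, and only coordinate $i$ changes. Its two entries are multiplied by the ratios $\Pr[\cR_\omega(x^k)=\omega']/\Pr[\cR_\omega(x_i)=\omega']$, which have mean $1$. So this is a weight process. In a non-interactive protocol the $v_i$ are independent given $\pi$, which proves the last claim.

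\emph{The exchange.} Fix a leaf $z$ and drop it from the notation. The final weights are
\[
a_i(\pi)=\frac{p\,q^0_{\pi(i)}}{\ell_{\pi(i)}(x_i)},\qquad b_i(\pi)=\frac{p\,q^1_{\pi(i)}}{\ell_{\pi(i)}(x_i)}.
\]
Let $\pi^i$ be $\pi$ with the slots of users $1$ and $i$ exchanged. Then $w_i(\pi^i)=w_i(\pi)$, since $w_i$ involves neither user, and
\begin{equation}\label{eq:swap}
\mu_1(\pi)\,a_i(\pi)=\frac p{n!}\,q^1_{\pi(1)}\,q^0_{\pi(i)}\prod_{j\ne i}\ell_{\pi(j)}(x_j)=\mu_0(\pi^i)\,b_i(\pi^i).
\end{equation}
Integrating the derivative of $\prod_j(1-ua_j)$ over $[0,1]$ gives $\sum_ia_iw_i=1-\prod_j(1-a_j)\le1$. Each map $\pi\mapsto\pi^i$ is a bijection, so \eqref{eq:swap} yields
\[
\bar\mu_1\ \ge\ \sum_\pi\mu_1(\pi)\sum_ia_i(\pi)w_i(\pi)\ =\ \sum_\pi\mu_0(\pi)\,\Psi(\pi).
\]
Hence $(\bar\mu_0-\beta\bar\mu_1)_+\le\sum_\pi\mu_0(\pi)(1-\beta\Psi(\pi))_+$. Summing over $z$ and using \eqref{eq:split} completes the proof.
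\end{proof}

All our bounds on weight processes use the following observation.

\begin{lemma}\label{lem:potential}
If $F\colon H^{n-1}\to\mathbb R$ is concave in each of its $n-1$ arguments separately, then every weight process satisfies $\E F(v_2,\dots,v_n)\le F(\one,\dots,\one)$.
\end{lemma}
\begin{proof}
Given the past, a step changes one known argument and preserves its mean. By Jensen's inequality, the step does not increase the expectation of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clone}]
Fix $1\le\lambda<r$, and regard $\Psi$ as a function of arbitrary weights in $[0,1]^2$. With the other users fixed, it has the form $c_0-c_1a_i+c_2b_i$ with $c_1,c_2\ge0$. The numbers $c_0$ and $c_0-c_1+c_2$ lie between $c_0-c_1$ and $c_0+c_2$, and the two pairs have the same sum. By convexity, $g(a_i,b_i)=(1-\beta\Psi)_+$ therefore satisfies
\begin{equation}\label{eq:submod}
g(1,1)+g(0,0)-g(1,0)-g(0,1)\le0 .
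\end{equation}
Put $o_i=(a_i+b_i-1)_+$. Independently for each $i$, round $(a_i,b_i)$ to $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $o_i$, $a_i-o_i$, $b_i-o_i$ and $1-a_i-b_i+o_i$. Let $F(v_2,\dots,v_n)$ be the expectation of $(1-\beta\Psi)_+$ after rounding.

Rounding preserves means and $\Psi$ is affine in each pair, so $F\ge(1-\beta\Psi)_+$ by Jensen's inequality. As a function of $v_i$, $F$ is an affine function plus $o_i$ times an average of the quantities in \eqref{eq:submod}. Since $o_i$ is convex, $F$ is concave in $v_i$. At $\one$, rounding gives $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $p$, $p$ and $1-2p$, and then $\Psi=N_1/(N_0+1)$. By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:potential},
\begin{equation}\label{eq:rounded}
D_\lambda(P_0\|P_1)\le\frac{r-\lambda}{r+1}\,\E\Bigl(1-\beta\frac{N_1}{N_0+1}\Bigr)_+ .
\end{equation}

Let $W$ be the law of the two counts in $n$ trials instead of $n-1$. The laws of $(N_0+1,N_1)$ and $(N_0,N_1+1)$ give the point $(n_0,n_1)$ mass $W(n_0,n_1)\,n_0/(np)$ and $W(n_0,n_1)\,n_1/(np)$, respectively. Thus the right side of \eqref{eq:rounded} equals
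\begin{equation}\label{eq:clonecurve}
\frac1n\,\E_{(n_0,n_1)\sim W}\bigl((r-\lambda)n_0-(\lambda r-1)n_1\bigr)_+=D_\lambda(Q_0\|Q_1).
\end{equation}
The same argument applies with $X_0$ and $X_1$ exchanged, and $D_\lambda(Q_0\|Q_1)=D_\lambda(Q_1\|Q_0)$. For $\lambda\ge r$ both divergences between $P_0$ and $P_1$ vanish. Lemma~\ref{lem:blackwell} now gives the map.
\end{proof}

\section{Optimal Exponent for Approximate and R\'enyi DP}\label{sec:exponent}

We now use the shape of $H$, which the rounding ignored. Let $0<\eps<\eps_0$. Write $s_*$ for the minimizer in \eqref{eq:M}, which is unique by Lemma~\ref{lem:saddle} below, and put
\[
\rho=e^{-I(\eps)},\qquad J=\{j\in\{0,1,2\}:M_j(s_*)=\rho\}.
\]

\begin{theorem}[Upper bound]\label{thm:closed}
For all $n\ge2$ and $0<\eps<\eps_0$,
\[
\delta_n(\eps)\le\min\left\{\frac{r-\lambda}{r+1},\ \frac r{(n-1)s_*}\right\}e^{-(n-1)I(\eps)} .
\]
\end{theorem}

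The exponent is optimal, and this remains true when $\eps$ tends to zero with $n$.

\begin{theorem}[Tightness]\label{thm:uniform}
For $0<\eps_1<\eps_0$ there is a constant $C=C(\eps_0,\eps_1)$ such that, whenever $C/\sqrt n\le\eps\le\eps_1$,
\[
\frac{e^{-nI(\eps)}}{C\eps^2n^{3/2}}\le\delta_n^{\rm non}(\eps)\le\delta_n(\eps)\le\frac{C\,e^{-nI(\eps)}}{\eps n}.
\]
In the lower bound all users apply the same randomizer on a domain of size three.
\end{theorem}

For a point of $H$ define
\[
G=A-\lambda B=(r-\lambda)(a-\beta b).
\]
Then $-r^2\le1-\lambda r\le G\le r-\lambda$. The set $V$ of vertices of $H$ consists of $(r,1)$, $(r,r)$, $(1,r)$, $(1/r,1)$, $(1/r,1/r)$ and $(1,1/r)$. For $f\colon V\to\mathbb R$ and $v\in H$, let
\[
\widehat f(v)=\max\{\E_\nu f:\ \nu\text{ is a law on $V$ with mean }v\}.
\]
Mixing optimal laws shows that $\widehat f$ is concave. We single out three laws with mean $\one$:
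\begin{align*}
\nu_0&:\ \ (1,1/r)\text{ and }(1,r)\text{ with probabilities }\tfrac r{r+1}\text{ and }\tfrac1{r+1},\\
\nu_1&:\ \ (r,1)\text{ and }(1/r,1)\text{ with probabilities }\tfrac1{r+1}\text{ and }\tfrac r{r+1},\\
\nu_2&:\ \ (r,1),\ (1,r)\text{ and }(1/r,1/r)\text{ with probabilities }\tfrac1{r+2},\ \tfrac1{r+2}\text{ and }\tfrac r{r+2}.
\end{align*}
They satisfy $M_j(s)=\E_{\nu_j}e^{sG}$. The next two lemmas are proved in Appendix~\ref{app:exponent}.

\begin{lemma}\label{lem:five}
There are two further laws $\nu_3,\nu_4$ on $V$ with mean $\one$ such that every law on $V$ with mean $\one$ is a mixture of $\nu_0,\dots,\nu_4$. For $s>0$ and $j\in\{3,4\}$ we have $\E_{\nu_j}e^{sG}<M_0(s)$.
\end{lemma}

\begin{lemma}\label{lem:saddle}
\begin{enumerate}
\item[(a)] The minimizer $s_*$ is unique, $0<s_*<1/(r-\lambda)$, and $r/(r+1)\le\rho<1$.
\item[(b)] $\min_{j\in J}M_j'(s_*)\le0\le\max_{j\in J}M_j'(s_*)$. Hence some mixture $\nu_*$ of the laws $\nu_j$, $j\in J$, has $\E_{\nu_*}e^{s_*G}=\rho$ and $\E_{\nu_*}Ge^{s_*G}=0$.
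\item[(c)] For $0<\eps\le\eps_1<\eps_0$ we have $s_*=\Theta(\eps)$ and $\E_{\nu_*}(G_+)^2=\Omega(1)$, with constants depending only on $\eps_0$ and $\eps_1$.
\item[(d)] As $\eps\to0$ with $\eps_0$ fixed, $I(\eps)=\eps^2/(2\sigma^2)+O(\eps^3)$, where $\sigma^2=(r-1)^2\max\{\frac1r,\frac2{r+2}\}$. If $r>2$, then $J=\{2\}$ for all sufficiently small $\eps$.
\end{enumerate}
\end{lemma}

We also need a simpler form of the reduction.

\begin{lemma}\label{lem:sum}
For the weight process of Theorem~\ref{thm:reduction}, let $S=\sum_iG(v_i)$. Then, for $0\le s\le1/(r-\lambda)$,
\[
D_\lambda(P_0\|P_1)\le\frac{r-\lambda}{r+1}\,\E\,e^{sS}\qquad\text{and}\qquad D_\lambda(P_0\|P_1)\le\frac r{n-1}\,\E\,(r-\lambda+S)_+ .
\]
\end{lemma}
\begin{proof}
Let $K=\sum_ia_i$ and $L=\sum_ib_i$, so that $S=(r-\lambda)(K-\beta L)$. If $N$ is a sum of independent Bernoulli variables with means $a_j$, $j\ne i$, then $w_i=\int_0^1\E(1-u)^N\,du=\E\frac1{1+N}\ge\frac1{1+K}$. Hence
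\begin{equation}\label{eq:KL}
(1-\beta\Psi)_+\le\frac{(1+K-\beta L)_+}{1+K}.
\end{equation}
If $S\ge0$, the right side is at most $1\le e^{sS}$. If $S<0$, it is at most $e^{K-\beta L}=e^{S/(r-\lambda)}\le e^{sS}$. This gives the first bound.

When the right side of \eqref{eq:KL} is positive, $1+K>\beta L\ge L$. Also $(r+1)(a_i+b_i)=A_i+B_i\ge2/r$. So in that case $1+K\ge(K+L)/2\ge(n-1)/(r(r+1))$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $f$ be the restriction of $e^{s_*G}$ to $V$. Since $e^{s_*G}$ is convex, it is at most $\widehat f$ on $H$. By Lemma~\ref{lem:five}, $\widehat f(\one)=\rho$. Lemma~\ref{lem:potential} with $F=\prod_i\widehat f(v_i)$ gives $\E e^{s_*S}\le\rho^{n-1}$. Now apply Lemma~\ref{lem:sum}. For its second bound, note that $x_+\le e^{s_*x-1}/s_*$ and $s_*(r-\lambda)\le1$, so $(r-\lambda+S)_+\le e^{s_*S}/s_*$.
\end{proof}

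Our lower bounds use the domain $\{0,1,2\}$ and the datasets $X_k=(k,2,\dots,2)$. For $j\in\{0,1\}$, let $\cR_j$ replace the input $2$ by $j$ and then apply binary randomized response, which reports the true bit with probability $r/(r+1)$. Let $\cR_2$ be ternary randomized response, which reports the true value with probability $r/(r+2)$ and each other value with probability $1/(r+2)$. All three are $\eps_0$-DP. For a message drawn from $\cR_j(2)$, the likelihood ratios $(A,B)$ of inputs $0$ and $1$ against input $2$ have law $\nu_j$.

Consider a sequential protocol on this domain, and let $P_2$ be its output law when all inputs equal $2$. Averaging over the slot of user $1$ gives $P_k(z)=P_2(z)\cdot\frac1n\sum_{t=1}^n\ell^z_t(k)/\ell^z_t(2)$. Therefore
\begin{equation}\label{eq:exact}
D_\lambda(P_0\|P_1)=\frac1n\,\E_{P_2}(S_n)_+,\qquad S_t=G_1+\dots+G_t,\qquad G_t=\frac{\ell^z_t(0)-\lambda\ell^z_t(1)}{\ell^z_t(2)} .
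\end{equation}
Suppose that every slot uses some $\cR_j$ with $j\in J$, where $j$ is chosen from the earlier messages or at random, and is part of the transcript. Then $e^{s_*G_t}$ has conditional mean $\rho$. Reweighting each step by $e^{s_*G_t}/\rho$ defines a \emph{tilted} law, with expectation $\widetilde\E$, and
\begin{equation}\label{eq:tilt}
D_\lambda(P_0\|P_1)=\frac{\rho^n}n\,\widetilde\E\bigl[(S_n)_+\,e^{-s_*S_n}\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The upper bound follows from Theorem~\ref{thm:closed}, since $s_*=\Theta(\eps)$ and $\rho\ge1/2$.

For the lower bound, each user draws $j$ with the mixture weights of $\nu_*$ and reports $(j,\cR_j(x))$. Under the tilted law the $G_t$ are i.i.d.\ with mean $0$ and variance $\tau^2$, where $\E_{\nu_*}(G_+)^2\le\tau^2\le r^4$. So $\tau=\Theta(1)$. Fix a constant $c\ge5(1+4r^2s_*)$, valid for all $\eps\le\eps_1$. If $C$ is large enough, then $s_*\tau\sqrt n\ge1+c$. The standard normal density exceeds $1/5$ on $[0,1]$, so Lemma~\ref{lem:BE} gives
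\[
\widetilde\Pr\left[\frac1{s_*}<S_n\le\frac{1+c}{s_*}\right]\ge\frac c{5s_*\tau\sqrt n}-\frac{4r^2}{\tau\sqrt n}\ge\frac1{s_*\tau\sqrt n}.
\]
On this event $S_ne^{-s_*S_n}\ge e^{-1-c}/s_*$. Substitute in \eqref{eq:tilt} and use $s_*=\Theta(\eps)$.
\end{proof}

Theorem~\ref{thm:uniform} also covers polynomially small $\delta$. Fix $\eps_0$, and suppose that $\Lambda=\ln(1/(\delta\sqrt n))$ tends to infinity and is $o(n)$. At $\eps=\theta\sigma\sqrt{2\Lambda/n}$ with $\theta>0$ fixed, both bounds equal $n^{-1/2}e^{-(\theta^2+o(1))\Lambda}$ by Lemma~\ref{lem:saddle}(d). So the best $\eps$ valid for all fully interactive protocols is $(1+o(1))\,\sigma\sqrt{2\Lambda/n}$.

We next compare with the clone pair.

\begin{corollary}\label{cor:compare}
For every fixed $0<\eps<\eps_0$, we have $\delta_n(\eps)\le e^{-\Omega(n)}D_\lambda(Q_0\|Q_1)$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Let $G^{\rm c}$ take the values $r-\lambda$, $1-\lambda r$ and $0$ with probabilities $p$, $p$ and $1-2p$. It has negative mean and a positive value, so its moment generating function $M_{\rm c}$ attains its minimum $\rho_{\rm c}$ at some $s_{\rm c}>0$. By \eqref{eq:clonecurve}, $nD_\lambda(Q_0\|Q_1)$ is the expected positive part of a sum of $n$ independent copies of $G^{\rm c}$. Tilting by $s_{\rm c}$ as in the previous proof gives $D_\lambda(Q_0\|Q_1)=\Omega(n^{-3/2}\rho_{\rm c}^n)$.

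It remains to show that $\rho<\rho_{\rm c}$. In the coordinates $(a,b)$, each of $\nu_0,\nu_1,\nu_2$ is supported in the triangle with corners $(1,0)$, $(0,1)$ and $(0,0)$. Each has mean $(p,p)$ and an atom that is not a corner. Splitting every atom among the corners, with its mean preserved, turns $G$ into $G^{\rm c}$. The values of $G$ at the corners are distinct, so strict convexity gives $M_j(s_{\rm c})<M_{\rm c}(s_{\rm c})$ for each $j$.
\end{proof}

For small $\eps$ the comparison is between $\sigma^2$ and the variance $2(r-1)^2/(r+1)$ of $G^{\rm c}$ at $\lambda=1$. The latter is larger by a factor that peaks at $4/3$, when $r=2$, and tends to $1$ as $r\to1$ or $r\to\infty$.

The R\'enyi bound of \cite{FMT23} holds up to a constant factor for orders below $n/(32\eps_0e^{\eps_0})$. We obtain the exact limit at all orders proportional to $n$. Note that $I(0)=0$.

\begin{corollary}\label{cor:rdp}
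Let $U(c)=\sup_{0\le\eps<\eps_0}\{\eps-I(\eps)/c\}$. For every fully interactive $\eps_0$-LDP protocol, all neighbors and all $\alpha>1$,
\[
D^\alpha(P_0\|P_1)\le U\Bigl(\frac{\alpha-1}{n-1}\Bigr)+\frac{\ln(\alpha+\alpha^2\eps_0)}{\alpha-1}.
\]
If $n\to\infty$ and $\alpha/n\to c\in(0,\infty)$, then the worst-case value of $D^\alpha(P_0\|P_1)$ converges to $U(c)$.
\end{corollary}
\begin{proof}
From $x^\alpha=\alpha(\alpha-1)\int_0^\infty\lambda^{\alpha-2}(x-\lambda)_+\,d\lambda$ we get
\[
e^{(\alpha-1)D^\alpha(P_0\|P_1)}=\alpha(\alpha-1)\int_0^r\lambda^{\alpha-2}D_\lambda(P_0\|P_1)\,d\lambda\le\alpha+\alpha^2\int_0^{\eps_0}e^{(\alpha-1)\eps-(n-1)I(\eps)}\,d\eps .
\]
Here we used $D_\lambda\le1$ for $\lambda\le1$, and Theorem~\ref{thm:closed} for $\lambda>1$. Since $U\ge0$, the upper bound follows. The function $I$ is bounded, so $U$ is continuous. Conversely, $x^\alpha\ge\lambda^{\alpha-1}(x-\lambda)_+$ gives $D^\alpha\ge\eps+(\ln D_\lambda)/(\alpha-1)$. By Theorem~\ref{thm:uniform}, the worst case has lower limit at least $\eps-I(\eps)/c$ for each $\eps$.
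\end{proof}

\section{Tight Bounds for Each Level of Interaction}\label{sec:order}

For fixed $\eps$, the two sides of Theorem~\ref{thm:uniform} differ by a factor of order $\sqrt n$. We now close this gap. In this section, constants may depend on $\eps_0$ and $\eps$.

\begin{theorem}\label{thm:order}
Fix $0<\eps<\eps_0$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $|J|=1$, then $\delta_n(\eps)$ and $\delta_n^{\rm seq}(\eps)$ are $\Theta(n^{-3/2}e^{-nI(\eps)})$.
\item[(b)] If $|J|\ge2$, then $\delta_n(\eps)$ and $\delta_n^{\rm seq}(\eps)$ are $\Theta(n^{-1}e^{-nI(\eps)})$.
\item[(c)] In both cases, $\delta_n^{\rm non}(\eps)=\Theta(n^{-3/2}e^{-nI(\eps)})$.
\end{enumerate}
\end{theorem}

The following lemma is proved in Appendix~\ref{app:ties}. Its second part shows that both cases occur.

\begin{lemma}\label{lem:ties}
The numbers $M_j'(s_*)$, $j\in J$, are distinct. If $\eps_0>\ln2$, then each of the conditions $|J|=1$ and $|J|\ge2$ holds on a nonempty open interval of values of $\eps$.
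\end{lemma}

For $0<\eta<s_*$ let $\phi(x)=e^{s_*x-\eta|x|}$. There is a constant $C_\eta$ such that
\begin{equation}\label{eq:phi}
(r-\lambda+x)_+\le C_\eta\,\phi(x)\qquad\text{for all real }x.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
The lower bound is in Theorem~\ref{thm:uniform}. For the upper bound we round each $v_i$ to a vertex of $H$, in a way that is optimal for all translates of $\phi$ at once.

Let $J=\{j\}$. By Lemma~\ref{lem:five}, $\nu_j$ gives $e^{s_*G}$ a strictly larger expectation than each of the other four laws. Choose $\chi\colon V\to[1,\infty)$, equal to $1$ on the support of $\nu_j$, so that $f=\chi e^{s_*G}$ has two properties:
\begin{enumerate}
\item[(i)] $\E_{\nu_j}f>\E_{\nu_k}f$ for all $k\in\{0,\dots,4\}\setminus\{j\}$;
\item[(ii)] no four of the points $(u,f(u))\in\mathbb R^3$, $u\in V$, are coplanar.
\end{enumerate}
Property (i) holds whenever $\chi$ is close to $1$. For (ii), no three vertices of $H$ are collinear, and any four include one outside the support of $\nu_j$. So each coplanarity is a nontrivial affine equation in the free values of $\chi$, and we can avoid all of them.

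By (ii), the upper faces of the convex hull of these six points are triangles, and they project to a triangulation of $H$. For $v\in H$, let $\kappa_v$ be the law with mean $v$ on the vertices of a triangle containing $v$. For each triangle, the affine function that agrees with $f$ at its vertices is strictly larger than $f$ at the other three vertices. These finitely many strict inequalities persist for every $g\colon V\to\mathbb R$ in some neighborhood $\mathcal N$ of $f$. Integrating the affine majorant against any law with mean $v$ shows that
\begin{equation}\label{eq:stable}
\E_{\kappa_v}g=\widehat g(v)\qquad\text{for all }g\in\mathcal N,\ v\in H.
\end{equation}
In particular, $\kappa_{\one}=\nu_j$ by (i) and Lemma~\ref{lem:five}.

For real $x$ let $g_x(u)=\chi(u)\,\phi(x+G(u))/\phi(x)$. Then $g_x(u)/f(u)\in[e^{-\eta r^2},e^{\eta r^2}]$. Fix $\eta$ so small that $g_x\in\mathcal N$ for every $x$. With independent $\xi_i\sim\kappa_{v_i}$, define
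\[
F(v_2,\dots,v_n)=\E\Bigl[\phi\Bigl(\sum_iG(\xi_i)\Bigr)\prod_i\chi(\xi_i)\Bigr].
\]
Condition on all $\xi_k$ with $k\ne i$. The conditional expectation is a positive multiple of $\E_{\kappa_{v_i}}g_x$ for some $x$, which is concave in $v_i$ by \eqref{eq:stable}. So $F$ is separately concave.

Jensen's inequality, \eqref{eq:phi} and $\chi\ge1$ give
\[
(r-\lambda+S)_+\le\E_\xi\Bigl(r-\lambda+\sum_iG(\xi_i)\Bigr)_+\le C_\eta F(v_2,\dots,v_n).
\]
By Lemmas~\ref{lem:sum} and~\ref{lem:potential}, $\delta_n(\eps)=O(F(\one,\dots,\one)/n)$. At $(\one,\dots,\one)$ the $\xi_i$ are i.i.d.\ with law $\nu_j$, and $\chi(\xi_i)=1$. Tilting each of them by $e^{s_*G}/\rho$ and using \eqref{eq:anti},
\[
F(\one,\dots,\one)=\rho^{n-1}\,\widetilde\E\,e^{-\eta|\sum_iG(\xi_i)|}=O(\rho^n/\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
The upper bound is in Theorem~\ref{thm:closed}. By \eqref{eq:tilt}, it suffices to find a sequential protocol and a constant $h>1$ such that $S_n\in[1,2h-1]$ with tilted probability $\Omega(1)$.

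A step that uses $\cR_j$, $j\in J$, has tilted mean $M_j'(s_*)/\rho$. Let $d_-$ and $d_+$ be the smallest and largest of these means, attained by $\cR_-$ and $\cR_+$. By Lemmas~\ref{lem:saddle}(b) and~\ref{lem:ties}, $d_-\le0\le d_+$ and $d_-<d_+$. Choose $d\in(d_-,d_+)$, taking $d=0$ if neither endpoint is zero. Put
\[
Y_t=S_t-h+d(n-t).
\]
The server can compute $Y_t$ from the first $t$ messages. In slot $t+1$ it uses $\cR_+$ if $Y_t<0$, and $\cR_-$ otherwise. All probabilities below are tilted.

The increments $G_{t+1}-d$ of $Y$ are at most $\Gamma=2r^2$ in absolute value. When $|Y_t|>\Gamma$, the increment of $|Y_t|$ has conditional mean at most $-\min\{d_+-d,\,d-d_-\}<0$. Since $e^y\le1+y+y^2$ for $|y|\le1$, there are $\theta>0$ and $\zeta\in(0,1)$, independent of $h$ and $n$, such that for all $t$
\[
\widetilde\E\bigl[e^{\theta|Y_{t+1}|}\mid\text{first $t$ messages}\bigr]\le\zeta e^{\theta|Y_t|}+e^{2\theta\Gamma}.
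\]
Let $T$ be the first time at which $|Y_t|\le\Gamma$, with $T=\infty$ if there is none. Iterating from time $T$ gives $\widetilde\E[e^{\theta|Y_n|}\mid T\le n]\le e^{2\theta\Gamma}/(1-\zeta)$. By Markov's inequality we can fix $h>1$, independent of $n$, such that $\widetilde\Pr[\,|Y_n|\le h-1\mid T\le n]\ge1/2$. The event $|Y_n|\le h-1$ is the event $S_n\in[1,2h-1]$.

It remains to bound the probability that $T=\infty$. On that event $Y_t$ never changes sign, so one randomizer is used throughout. Its probability is therefore at most the probability that the i.i.d.\ walk for that randomizer gives $Y_n$ the same sign as $Y_0$. For large $n$ there are three cases.
\begin{itemize}
\item If $d=0$, then $Y_0<0$. The walk has drift $d_+>0$ and must end with $S_n<h$. This probability tends to $0$.
\item If $d_-=0<d$, then $Y_0>0$. The walk has drift $0$ and must end with $S_n>h$. This probability tends to $1/2$ by the central limit theorem.
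\item If $d<0=d_+$, then $Y_0<0$. The walk has drift $0$ and must end with $S_n<h$. This probability also tends to $1/2$.
\end{itemize}
Thus $\widetilde\Pr[1\le S_n\le2h-1]\ge1/4-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(c)]
The lower bound is in Theorem~\ref{thm:uniform}. Fix $\eta=s_*/2$. By Theorem~\ref{thm:reduction}, Lemma~\ref{lem:sum} and \eqref{eq:phi}, it suffices to show that $\E\phi(S)=O(\rho^n/\sqrt n)$, uniformly over independent $v_i\in H$ with mean $\one$.

Let $\rho_i=\E e^{s_*G(v_i)}$. As in the proof of Theorem~\ref{thm:closed}, $\rho_i\le\rho$. Tilting each $v_i$ by $e^{s_*G(v_i)}/\rho_i$ gives
\[
\E\,\phi(S)=\Bigl(\prod_i\rho_i\Bigr)\,\widetilde\E\,e^{-\eta|S|}.
\]
The tilting density is at least $e^{-2s_*r^2}$, so tilting reduces the variance of $G(v_i)$ by at most a constant factor. Taylor's theorem gives $\rho_i\le e^{s_*(1-\lambda)}+O({\rm Var}\,G(v_i))$, and strict convexity gives $e^{s_*(1-\lambda)}<M_0(s_*)\le\rho$. Hence, for some constant $c>0$, every $i$ has either $\rho_i\le(1-c)\rho$ or tilted variance at least $c$.

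If at least half of the indices are of the first kind, then $\prod_i\rho_i\le\rho^{n-1}e^{-\Omega(n)}$. Otherwise $S$ has tilted variance $\Omega(n)$, and \eqref{eq:anti} applies.
\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:exponent}}\label{app:exponent}

\begin{proof}[Proof of Lemma~\ref{lem:five}]
For a nonempty proper subset $T$ of $\{0,1,2\}$, let $e_k(T)=r$ if $k\in T$, and $e_k(T)=1$ otherwise. The six vertices are $u_T=(e_0(T)/e_2(T),\,e_1(T)/e_2(T))$. For a nonzero nonnegative measure $\nu$ on $V$, put $\theta_T=\nu(u_T)/e_2(T)$. Then $\nu$ has barycenter $\one$ if and only if $\sum_T\theta_Te_k(T)$ is the same for $k=0,1,2$. This holds if and only if $\sum_{T\ni k}\theta_T$ does not depend on $k$. Since
\[
\sum_{T\ni k}\theta_T=\theta_{\{k\}}-\theta_{\{k\}^c}+\sum_{|T|=2}\theta_T,
\]
the condition is that $\theta_{\{k\}}-\theta_{\{k\}^c}$ does not depend on $k$.

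From both entries of each complementary pair, subtract the smaller one. What remains is either constant on the singletons and zero elsewhere, or constant on the two-element sets and zero elsewhere. So $\theta$ is a nonnegative combination of five indicator vectors, each of which satisfies the condition. After normalization, the pair $\{1\},\{0,2\}$ gives $\nu_0$, the pair $\{0\},\{1,2\}$ gives $\nu_1$, and the singletons give $\nu_2$. Let $\nu_3$ come from the pair $\{2\},\{0,1\}$, and $\nu_4$ from the two-element sets.

Neither $\nu_3$ nor $\nu_4$ has an atom at $(r,1)$. At the other five vertices, $G$ lies in $[1-\lambda r,\,1-\lambda/r]$. Under $\nu_0$, $G$ is supported on the endpoints of this interval, and it has the same mean $1-\lambda$ under all three laws. Both $\nu_3$ and $\nu_4$ have an atom at $(r,r)$, where $G=r-\lambda r$ is an interior point. The claim follows from the strict convexity of $x\mapsto e^{sx}$.
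\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
(a) The function $M=\max_jM_j$ is strictly convex. It has $M(0)=1$ and right derivative $1-\lambda<0$ at zero. Also $M(1/(r-\lambda))\ge M_0(1/(r-\lambda))>\frac r{r+1}e^{1/r}>1$. So the minimizer is unique, it lies in $(0,1/(r-\lambda))$, and $\rho<1$. Finally, $M_0(s)\ge r/(r+1)$ for all $s\ge0$.

(b) The left and right derivatives of $M$ at $s_*$ are $\min_{j\in J}M_j'(s_*)$ and $\max_{j\in J}M_j'(s_*)$. Since $s_*$ is an interior minimizer, zero lies between them. Choose the mixture weights so that the derivatives average to zero.

(c) Each of $\nu_0,\nu_1,\nu_2$ gives the event $G\ge(r-\lambda)/r$ probability at least $1/(r+2)$. Hence $\E_{\nu_*}(G_+)^2=\Omega(1)$. By (b), $\lambda-1=\E_{\nu_*}G(e^{s_*G}-1)$. Since $s_*G\le1$,
\[
s_*(G_+)^2\le G(e^{s_*G}-1)\le e\,s_*G^2\le e\,s_*r^4 .
\]
Taking expectations gives $s_*=\Theta(\lambda-1)=\Theta(\eps)$.

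(d) Uniformly for $0\le s=O(\eps)$, Taylor's theorem gives
\[
M_j(s)=1-s\eps+\tfrac12\sigma_j^2s^2+O(\eps^3),\qquad \sigma_j^2=\E_{\nu_j}(A-B)^2.
\]
Here $\sigma_0^2=\sigma_1^2=(r-1)^2/r$ and $\sigma_2^2=2(r-1)^2/(r+2)$. By (c), it suffices to minimize over such $s$. This gives $\rho=1-\eps^2/(2\sigma^2)+O(\eps^3)$. If $r>2$, then $\sigma_2^2$ is strictly the largest. Since $s_*=\Theta(\eps)$, we then have $J=\{2\}$ for small $\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

\begin{proof}
A nonzero real linear combination of $k$ exponentials with distinct real exponents has at most $k-1$ real zeros, counted with multiplicity. This follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem.

The exponents in \eqref{eq:M} satisfy
\[
1-\lambda r<1/r-\lambda<(1-\lambda)/r<1-\lambda/r<r-\lambda .
\]
For $j\ne k$, the function $M_j-M_k$ is nonzero and involves four of them, so it has at most three zeros. It has a double zero at $0$, because $M_j(0)=1$ and $M_j'(0)=1-\lambda$ for every $j$. So it cannot also have a double zero at $s_*>0$. This proves the first claim.

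Now let $r>2$. By Lemma~\ref{lem:saddle}(d), $J=\{2\}$ for small $\eps$. Define
\[
E_j=\{\eps\in(0,\eps_0):\ j\in J\text{ and }M_j'(s_*)=0\}.
\]
The point $s_*$ is continuous in $\eps$, because it is the unique and locally bounded minimizer of a jointly continuous function. So each $E_j$ is closed in $(0,\eps_0)$. The three sets are disjoint by the first claim. By Lemma~\ref{lem:saddle}(b), $J=\{j\}$ implies $\eps\in E_j$. In particular, $E_2$ is nonempty.

If $\eps\in E_2$, then $\min_sM_2(s)=\rho>1/2$. For fixed $s$, as $\eps\to\eps_0$,
\[
M_2(s)\to\frac{1+e^{-s(r^2-1)}+re^{-s(r-1)/r}}{r+2},
\]
and this limit is below $1/2$ when $s$ is large. So $E_2$ is not all of $(0,\eps_0)$. An interval is connected, so the disjoint closed sets $E_2$ and $E_0\cup E_1$ cannot cover it. The complement of their union is a nonempty open set, and on it $|J|\ge2$.
\end{proof}

\end{document}
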